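\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\def\endprf{{$\hfill\square$}}
\newcommand{\ua}{\underline{a}}
\allowdisplaybreaks

\begin{document}

\title{Exact Resource Allocation with Finite-Alphabet Anonymous Broadcasts over Infinitely Jointly Connected Balanced Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a finite data rate suffices for exact distributed resource allocation when a weight-balanced network may stay disconnected for unbounded periods and receivers cannot identify senders. We show that randomization is necessary and sufficient. Every deterministic algorithm with $q$ symbols has worst-case limiting error at least $1/(8q)$, even with four nodes and unlimited memory. The positive results assume smooth strongly convex costs, link weights bounded away from zero, and a graph sequence that is independent of the coins. With common coins, a passivity-based algorithm that sends one bit per round converges almost surely. It stores only the allocation, is feasible at all times, and uses no constant of the costs or of the network. With private coins alone, three bits per round suffice if the nodes know the network size and bounds on the weights and curvatures. The error then decays geometrically in the number of intervals over which the network has been jointly connected, however long these intervals are. With both kinds of coins and unlimited memory, one bit gives geometric decay without knowledge of the size or of the smallest weight.
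\end{abstract}

\section{Introduction}
In distributed resource allocation, the nodes of a network divide a fixed amount of resource so as to minimize the sum of their private costs. The classical method lets neighbors compare marginal costs and shift resource toward the cheaper node \cite{ho,lakshmanan}. On a mobile digital network this method meets two limitations at once: links may be absent for unpredictable lengths of time, and each message holds only a few bits.

The first limitation has been studied for real-valued messages. Consensus with reciprocal interactions needs no bound on the intercommunication intervals \cite{moreau,hendrickx}, and neither do dual gradient methods on undirected graphs \cite{wu}. Su, Li, Gupta and Chesi \cite{su} use input feed-forward passivity (IFP) to treat resource allocation over balanced digraphs that are only infinitely jointly connected; see also \cite{lch}. Their motivation is a digital channel of limited capacity, and they reduce its use by sampling and event triggering. Each of their messages, however, is still a real vector.

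The second limitation has been studied under stronger connectivity. Fixed quantizers give approximate averages \cite{kashyap,nedic}, and dithering trades accuracy against speed \cite{kar}. Exact convergence at a finite data rate is obtained by shrinking the quantizer on a prescribed schedule, for fixed graphs \cite{lfxz} and for switching graphs with bounded connectivity intervals \cite{lixie,yihong}. A sign-based one-bit method for resource allocation appears in \cite{doost}. General computation with one-bit anonymous broadcasts has recently been achieved on networks that are connected in every round \cite{blanc,onebit}, and constant-size messages have been studied under uniformly random pairwise meetings \cite{amir}. The Slide protocol \cite{slide} tolerates unbounded outages, but it relies on identifiable links and on headers that grow with the network. We know of no exact finite-alphabet method for anonymous broadcasts under infinite joint connectivity. The difficulty is that a symbol has no agreed meaning. Its meaning cannot follow a fixed timetable, because links may appear only at useless times. Nor can it depend on the history of a link, because the sender is unknown.

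In this work we show that the problem is solvable exactly when the nodes may randomize. Theorem~\ref{thm:det} rules out all deterministic algorithms. The other results assume smooth strongly convex costs, weights bounded away from zero and graphs that do not depend on the coins. Theorem~\ref{thm:onebit} gives a memoryless one-bit algorithm driven by common coins. Unlike the algorithm of \cite{su}, it has no gain condition. Theorem~\ref{thm:private} uses private coins only, with three bits and with known network size and smallest weight, and converges geometrically per connectivity interval. Theorem~\ref{thm:both} obtains such a rate with one bit and without that knowledge, using both kinds of coins. The last two results use curvature bounds and unlimited memory, and their exponents are inverse polynomial in the problem parameters.

Several ideas are borrowed. The indistinguishability argument is in the tradition of \cite{angluin}, and randomized election with a known network size goes back to \cite{itai}. Lemma~\ref{lem:climb} is a nonlinear relative of the boundedness theorem for products of affine projections \cite{meshulam}. Signalling by counting conserved tokens comes from \cite{slide}, and the potential in Lemma~\ref{lem:drain} is modeled on the stability analysis in \cite{akk}.

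Section~\ref{sec:2} sets up the model. Section~\ref{sec:3} contains the four theorems, Section~\ref{sec:4} works through a small example, and Section~\ref{sec:5} concludes. The longer proofs are in the Appendix.

\section{Preliminaries and Problem Formulation}\label{sec:2}

\textbf{Notation} The Euclidean norm is $\|\cdot\|$, the standard basis vectors are $e_i$, and $t^+=\max\{t,0\}$. The indicator of a statement $P$ is $\mathbf 1[P]$. For a set $A$ of nodes, $z(A)=\sum_{i\in A}z_i$.

\vspace{2mm}
\textbf{Convex function} Let $f$ be $\mu$-strongly convex with an $l$-Lipschitz gradient. Let $\bar x$ minimize $f$ on an affine space, and let $P$ be the orthogonal projection onto its direction. For $x$ in that space we use the standard bounds
\begin{equation}\label{eq:convex}
\begin{gathered}
\tfrac{\mu}{2}\|x-\bar x\|^2\le f(x)-f(\bar x)\le\tfrac l2\|x-\bar x\|^2,\\
f(x)-f(\bar x)\le\tfrac1{2\mu}\|P\nabla f(x)\|^2 .
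\end{gathered}
\end{equation}

\textbf{Algebraic graph theory} There are $N\ge2$ nodes and rounds $k=0,1,\dots$. In the digraph $\mathcal G(k)$, the weight $a_{ij}(k)\ge0$ is positive when $i$ hears $j$. The Laplacian acts by $(L(k)y)_i=\sum_ja_{ij}(k)(y_i-y_j)$. The digraph is balanced if $\sum_ja_{ij}(k)=\sum_ja_{ji}(k)$ for all $i$. In that case equal weights enter and leave every set of nodes, and each connected component is strongly connected.

The sequence is \emph{infinitely jointly connected} if $\bigcup_{t\ge k}\mathcal G(t)$ is strongly connected for every $k$. Time then splits into consecutive \emph{epochs}, each the shortest interval from its starting round whose union graph is strongly connected. We write $\tau(k)$ for the number of epochs completed before round $k$. Nothing is assumed about their lengths.

\vspace{2mm}
\textbf{Finite-alphabet algorithm} In round $k$, node $i$ broadcasts a symbol $b_i(k)$ from a fixed finite alphabet. For each symbol $\chi$ it obtains the diffusive input
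\[
u_i^\chi(k)=\sum_ja_{ij}(k)\big(\mathbf 1[b_j(k)=\chi]-\mathbf 1[b_i(k)=\chi]\big).
\]
This is the coupling of the periodic scheme in \cite{su}, applied to symbols. In particular, a node is not told who sent a symbol. All nodes run the same program, and node $i$ outputs an allocation $x_i(k)$. Random variables seen by all nodes are \emph{common coins}. Independent random variables seen by one node each are \emph{private coins}.

\vspace{2mm}
\textbf{Problem formulation} Node $i$ holds a cost $f_i:\mathbb R^m\to\mathbb R$ and a resource $d_i\in\mathbb R^m$. The nodes must solve
\begin{equation}\label{eq:problem}
\min_x\ f(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^Nx_i=\sum_{i=1}^Nd_i .
\end{equation}

\begin{assum}\label{as:cost}
Each $f_i$ is $\mu$-strongly convex and has an $l$-Lipschitz gradient. We put $\kappa=l/\mu$.
\end{assum}

\begin{assum}\label{as:graph}
The sequence $\mathcal G(k)$ is balanced, infinitely jointly connected, and fixed independently of all coins. Moreover $\sum_ja_{ij}(k)\le1$, and every positive weight is at least some $\ua>0$.
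\end{assum}

The bound on the degrees is a normalization, and $\ua$ excludes links of summable weight. We call $\lambda_i=\nabla f_i(x_i)$ the price of node $i$. Problem \eqref{eq:problem} has a unique solution $x^*$, at which all prices equal one vector $\lambda^*$.

\section{Main Results}\label{sec:3}

\subsection{Deterministic Algorithms}
Without coins, the number of bits in a single message limits the accuracy that can ever be guaranteed. This remains true if the nodes have more information than our model gives them.

\begin{thm}\label{thm:det}
Let $N\ge4$ be even, $m=1$ and $f_i(x_i)=x_i^2/2$. Consider a deterministic algorithm with $q$ symbols. The nodes may have unlimited memory and may know $N$, their degrees and their link weights. Each may also know its own identifier, the identifiers being arbitrary distinct elements of a set of size at least $(2q+1)N/2$. Then there are identifiers, resources $d_i\in[0,1]$ and graphs satisfying Assumption~\ref{as:graph} with $\ua=1$ such that, for some $i$,
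\[
\limsup_{k\to\infty}|x_i(k)-x_i^*|\ge\frac1{8q}.
\]
\end{thm}
\textbf{Proof.}
Form $2q+1$ directed rings with unit weights, each with $N/2$ nodes, using distinct identifiers throughout. Give every node of ring $j\in\{0,\dots,2q\}$ the resource $j/(2q)$, and designate one node in each ring. Run the program for $N$ nodes on each ring separately. In every round, three of the designated nodes send the same symbol. Hence there are three rings $A,B,C$ whose designated nodes agree on an infinite set $\mathcal T$ of rounds.

Consider the network on $A\cup B$ that consists of the two rings, except that in the rounds of $\mathcal T$ the designated nodes exchange their out-neighbors. In those rounds the graph is a single ring, so Assumption~\ref{as:graph} holds. By induction on $k$, every node receives exactly what it received in the separate runs. The same construction applies to $A\cup C$. A node of $A$ therefore has the same outputs in both networks, while its two optimal allocations differ by at least $1/(4q)$.\endprf

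\begin{rem}
There are finitely many triples, so $\mathcal T$ can be chosen with positive upper density. The obstruction does not require connected rounds to be rare.
\end{rem}

\subsection{IFP-based One-Bit Algorithm}
Fix a coordinate $\nu\in\{1,\dots,m\}$, a threshold $\theta\in\mathbb R$ and a gain $g>0$. The \emph{move} $(\nu,\theta,g)$ in round $k$ takes $x$ to $x'$, where
\begin{equation}\label{eq:move}
\begin{aligned}
b_i&=\mathbf 1[\lambda_{i\nu}\ge\theta],\\
u_i&=\textstyle\sum_ja_{ij}(k)(b_j-b_i),\\
x_i'&=x_i+g\,u_i\,e_\nu .
\end{aligned}
\end{equation}
Balance gives $\sum_iu_i=0$, so moves preserve feasibility. Smoothness gives the IFP-type inequality
$f_i(x_i')-f_i(x_i)\le gu_i\lambda_{i\nu}+\frac l2g^2u_i^2$.
Since $|u_i|\le1$ and $u_i(\lambda_{i\nu}-\theta)\le0$, summation yields
\begin{equation}\label{eq:ifp}
f(x')\le f(x)-g\sum_i|u_i|\,|\lambda_{i\nu}-\theta|+\frac{lN}2g^2 .
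\end{equation}

The algorithm is as follows. Put $g_s=1/s!$ for $s\ge1$. The common coins are one number $\omega$, uniform on $[0,1]$, and an independent i.i.d.\ sequence $(\nu_k,n_k,s_k)$. Its law may be any that gives positive probability to every point of $\{1,\dots,m\}\times\mathbb Z\times\{1,2,\dots\}$. Starting from $x_i(0)=d_i$, the nodes perform in round $k$ the move
\begin{equation}\label{eq:alg}
\big(\nu_k,\ \omega+n_kg_{s_k},\ g_{s_k}\big).
\end{equation}
The gains do not decrease with time. Large gains are tied to coarse thresholds, and have no effect once no such threshold separates two prices.

The last term of \eqref{eq:ifp} allows the cost to rise, and a single epoch may contain arbitrarily many moves. The first lemma shows that these increases cannot accumulate.

\begin{lem}\label{lem:climb}
Under Assumptions~\ref{as:cost} and~\ref{as:graph}, there is a constant $C_1$, depending only on $N,m,\mu,l$, such that any finite sequence of moves with gains at most $g$ increases $f$ by at most $C_1g^2$.
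\end{lem}
\textbf{Proof.} See the Appendix.\endprf

\vspace{1mm}
The second lemma shows that the state comes close to the optimum. One cannot ask for favorable coins throughout an epoch, since its length is unbounded. The proof asks for them only in a bounded number of well-chosen rounds.

\begin{lem}\label{lem:visit}
Under Assumptions~\ref{as:cost} and~\ref{as:graph}, there is a constant $C_2$, depending only on $N,m,\mu,l,\ua$, with the following property. Let $g>0$, $p>0$ and $\omega\in\mathbb R$. Let $x(k)$ be a random process with $x_i(0)=d_i$ such that
\begin{itemize}
\item[(a)] $x(k)$ stays in a deterministic bounded set;
\item[(b)] $x(k+1)-x(k)$ lies in the range of $L(k)\otimes I_m$;
\item[(c)] for every $\nu$ and every $\theta\in\omega+g\mathbb Z$, the conditional probability, given the past, that $x(k+1)$ equals the result of the move $(\nu,\theta,g)$ is at least $p$.
\end{itemize}
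Then almost surely $\|x(k)-x^*\|\le C_2g$ for some $k$.
\end{lem}
\textbf{Proof.} See the Appendix.\endprf

\begin{thm}\label{thm:onebit}
Under Assumptions~\ref{as:cost} and~\ref{as:graph}, the one-bit algorithm \eqref{eq:alg} with common coins is feasible in every round, and $x(k)\to x^*$ almost surely.
\end{thm}
\textbf{Proof.}
Condition on $\omega$. Lemma~\ref{lem:climb} with $g=1$ confines $x(k)$ to a bounded sublevel set of $f$. The prices are then bounded, so on this set the thresholds of one grid $\omega+g_s\mathbb Z$ produce only finitely many different moves. Each has positive probability. Thus Lemma~\ref{lem:visit} applies with $g=g_s$ for every $s$.

Put $C_3=((lC_2^2+2C_1)/\mu)^{1/2}$. Call $s$ \emph{clear} if every coordinate of $\lambda^*$ is at distance more than $lC_3g_{s+1}$ from $\omega+g_s\mathbb Z$. Let $s$ be clear. Almost surely there is a $k_0$ with $\|x(k_0)-x^*\|\le C_2g_{s+1}$. We claim that
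\begin{equation}\label{eq:trap}
\|x(k)-x^*\|\le C_3g_{s+1}\qquad\text{for all }k\ge k_0 .
\end{equation}
Suppose this holds up to round $k$. In these rounds all prices are within $lC_3g_{s+1}$ of $\lambda^*$. The grids are nested, so a move with gain at least $g_s$ has its threshold in $\omega+g_s\mathbb Z$. It gives all nodes the same bit and changes nothing. Hence $x(k+1)$ arises from $x(k_0)$ by moves with gains at most $g_{s+1}$. Lemma~\ref{lem:climb} and \eqref{eq:convex} give \eqref{eq:trap} for $k+1$.

Finally, $\omega$ is uniform modulo $g_s$, so $s$ fails to be clear with probability at most $2mlC_3/(s+1)$. By Fatou's lemma, almost surely infinitely many $s$ are clear, and \eqref{eq:trap} gives convergence.\endprf

\begin{rem}
A node stores only $x_i$ and evaluates only $\nabla f_i$. It does not need $N$, $\ua$, $\mu$, $l$ or its degree, and need not know whether anyone is listening. We claim no rate for this algorithm.
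\end{rem}

\subsection{Communication with Private Coins}\label{sub:private}
Without common coins, the nodes have no shared threshold or gain. We use balance instead to conserve six auxiliary quantities, called colors: $E$ for an election, $D_0,D_1,D_2$ for data, and $R_0,R_1$ for replies. The alphabet consists of the six colors and a blank, so it fits in three bits.

Let $U=13N^2$ and $K=13N^3$, and let $T>0$ be a parameter. Node $i$ keeps a \emph{stock} $r_i^\chi$ of each color, initially $T$ for $E$ and $12N$ for the others. To \emph{create} or \emph{consume} a unit is to add $U$ to one's own stock or to subtract $U$ from it. A node never sends a color that it is \emph{collecting}.

\begin{enumerate}
\item \emph{Transport.} In each round a node draws a color $\chi$, each with probability $p=1/6$. Unless it is collecting $\chi$, it sends $\chi$ with probability
\[
\begin{cases}
\frac12\mathbf 1[r_i^E\ge1],&\chi=E,\\
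\min\{1,(r_i^\chi-1)^+/K\},&\chi\ne E.
\end{cases}
\]
Otherwise it sends the blank. It then adds the diffusive input of each color to its stock of that color.
\item \emph{Election.} A node with $r_i^E>(N-\frac12)T$ becomes the leader. From then on it collects exactly $E,R_0,R_1$, and it starts stage $1$. A node that is not a leader is a follower.
\item \emph{Data.} Put $j_0=0$. To send the bit $\xi_t$ in stage $t$, the leader creates $N-1$ units of $D_{j_t}$, where $j_t=j_{t-1}+1+\xi_t \pmod 3$.
\item \emph{Reply.} A follower that has decoded $t-1$ bits collects exactly the two colors $D_j$ with $j\ne j_{t-1}$. When one of these stocks reaches $U$, it consumes a unit and reads off $j_t$ and $\xi_t$. It then creates one unit of $R_0$ or $R_1$, according to the bit it wishes to return.
\item \emph{Count.} Whenever the leader's stock of $R_0$ or $R_1$ reaches $U$, it consumes a unit and counts one such reply. After $N-1$ replies it starts the next stage.
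\end{enumerate}

Transport preserves the total of each color. It lowers a stock only when the node sends that color, and then by at most $1$. Hence stocks stay nonnegative. The next lemma shows that collectors receive most of a color within a number of epochs that does not depend on their lengths.

\begin{lem}\label{lem:drain}
Let Assumption~\ref{as:graph} hold, let $W$ be a nonempty set of nodes, and let $0<p\le1$. Suppose that nonnegative stocks of total at most $K$ evolve by $r(k+1)=r(k)-L(k)b(k)$ with $b(k)\in\{0,1\}^N$. Suppose that $b_i(k)=0$ for $i\in W$, and that for $i\notin W$ the conditional probability of $b_i(k)=1$ is $p(r_i(k)-1)^+/K$. Then after any $M=\lceil K^2/(p\ua)\rceil$ consecutive epochs, the expected stock outside $W$ is at most $6N^2$.
\end{lem}
\textbf{Proof.} See the Appendix.\endprf

\begin{lem}\label{lem:channel}
Under Assumption~\ref{as:graph}, the protocol has the following properties.
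\begin{itemize}
\item[(i)] There is never more than one leader. There is a $T(N,\ua)$ such that, for $T\ge T(N,\ua)$, a leader is elected almost surely.
\item[(ii)] In every completed stage, all followers decode the leader's bit correctly, and the leader learns the exact number of replies equal to $1$.
\item[(iii)] Almost surely, if a leader is elected, the number $t(k)$ of stages completed before round $k$ satisfies
\[
\liminf_{k\to\infty}\frac{t(k)}{\tau(k)}\ge\frac{p\,\ua}{1352N^7}.
\]
\end{itemize}
The same holds if the color is drawn by a common coin, each color with a probability $p\in(0,1/6]$ and none with the remaining probability.
\end{lem}
\textbf{Proof.}
(i) A leader holds more than half of $E$ and never loses any, so it is unique. For existence, consider the transport of $E$ with the election rule switched off, and put $x_i=r_i^E/T$. Apply Lemma~\ref{lem:visit} with $m=1$, $d_i=1$, $g=1/T$, $\omega=0$ and the auxiliary costs
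\[
f_1(x_1)=x_1^2/(8N^2),\qquad f_i(x_i)=x_i^2/2\quad(i\ge2).
\]
Conditions (a) and (b) are immediate. A threshold $\theta\le0$ gives the null move, which occurs when nobody sends $E$. If $\theta\ge g$, every node with $\lambda_i\ge\theta$ has $r_i^E\ge1$. Exactly these nodes send $E$ with probability at least $(p/2)^N$. This verifies (c).

The auxiliary optimum satisfies
\[
N-x_1^*=\frac{N(N-1)}{4N^2+N-1}\le\frac14,
\]
and $C_2$ depends only on $N$ and $\ua$. If $T>4C_2$, then almost surely $x_1>N-\frac12$ at some time. Some node is elected no later than that.

(ii) The total of a color other than $E$ is $12N^2+nU$, where $n$ is the number of its units created and not yet consumed. Since $12N^2<U$ and stocks are nonnegative, a unit can be consumed only when $n\ge1$. In particular, none is consumed before the election.

Suppose that just before stage $t$ no unit is outstanding and all followers have decoded $t-1$ bits correctly. During the stage, $D_{j_t}$ is the only data color that can be consumed, and a follower stops collecting it after one unit. So each follower decodes at most once, and does so correctly. The leader can count $N-1$ replies only when every follower has replied and every reply has been consumed. Its counts are then exact, and the supposition holds for stage $t+1$.

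(iii) Consider the beginning of an epoch during stage $t$. If some followers have not decoded $\xi_t$, take the color $D_{j_t}$. Otherwise take a reply color with an outstanding unit. In both cases the set $W$ of collectors of this color is nonempty, and its total lies between $12N^2+|W|U$ and $K$.

Until the next consumption of any color, these stocks evolve as in Lemma~\ref{lem:drain}. By Markov's inequality, the process of that lemma has at most $12N^2$ outside $W$ after $M$ epochs with probability at least $1/2$. Some collector then holds at least $U$. Hence, given the past, each group of $M$ epochs after the election contains a consumption with probability at least $1/2$.

A stage has $2(N-1)$ consumptions. The strong law for bounded martingale differences gives $\liminf t(k)/\tau(k)\ge1/(4NM)$, and $M\le338N^6/(p\ua)$.\endprf

\begin{thm}\label{thm:private}
Let Assumptions~\ref{as:cost} and~\ref{as:graph} hold. Suppose that the nodes know $N,\ua,\mu,l$ and have unlimited memory. There is an algorithm with private coins only, no identifiers and three bits per round such that, almost surely,
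\begin{equation}\label{eq:rate}
\limsup_{k\to\infty}\frac{\log\|x(k)-x^*\|}{\tau(k)}\le-\frac{c\,\ua}{N^7m\kappa\log(2Nm\kappa)},
\end{equation}
where $c>0$ is an absolute constant.
\end{thm}
\textbf{Proof.}
Run the protocol with $T=T(N,\ua)$. It lets the nodes add nonnegative integers as follows. Stages come in pairs. In the first stage of a pair, each follower returns its next binary digit, least significant first. In the second, it reports whether any nonzero digit remains. The leader's next bit says whether another pair is needed. The leader then adds its own integer and broadcasts the sum, also as pairs of a digit and a continuation bit. Positive and negative parts are summed separately. Thus integers of absolute value at most $Z$ are summed in $O(\log(NZ+2))$ stages, with no prior knowledge of $Z$.

Put $\rho=1-1/(2\kappa)$, $x_i^0=d_i$ and $\hat\lambda_i^{-1}=0$. In iteration $n\ge0$, node $i$ rounds $(\nabla f_i(x_i^n)-\hat\lambda_i^{n-1})/(l\rho^n)$ to a nearest integer vector $z_i^n$ and sets $\hat\lambda_i^n=\hat\lambda_i^{n-1}+l\rho^nz_i^n$. The nodes compute $\sum_iz_i^n$. They then know $\bar\lambda^n=\frac1N\sum_i\hat\lambda_i^n$ and set
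\[
x_i^{n+1}=x_i^n+(\bar\lambda^n-\hat\lambda_i^n)/l .
\]
Each node outputs its latest iterate.

This is the projected gradient method for \eqref{eq:problem} with step $1/l$ and an error of norm at most $\frac12\sqrt{Nm}\,\rho^n$. The exact step contracts by the factor $1-1/\kappa$, so
\[
\|x^n-x^*\|\le(1-1/\kappa)^n\|x^0-x^*\|+\kappa\sqrt{Nm}\,\rho^n .
\]
For large $n$ the right side is at most $2\kappa\sqrt{Nm}\,\rho^n$. Since $\rho\ge1/2$, the entries of $z_i^n$ are then $O(\kappa\sqrt{Nm})$. All but finitely many iterations therefore take $O(m\log(2Nm\kappa))$ stages. The iteration counters of the nodes differ by at most one, and $\log\rho\le-1/(2\kappa)$. Lemma~\ref{lem:channel} now gives \eqref{eq:rate}.\endprf

\begin{rem}
No finite-alphabet algorithm converges faster than geometrically. Take two permanently linked nodes with costs $x_i^2/2$, and fix $d_1$ and the coins. With $q$ symbols, $x_1(k)$ takes at most $q^k$ values as $d_2$ varies. By the Borel--Cantelli lemma, for almost every $d_2$ the error eventually exceeds $q^{-k}k^{-2}$. We do not claim that the exponent in \eqref{eq:rate} is optimal. The bound is asymptotic and does not control the duration of the election.
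\end{rem}

\subsection{One Bit on an Unknown Network}
Common coins can select the color, and can also select among guesses of the network parameters.

\begin{thm}\label{thm:both}
Let Assumptions~\ref{as:cost} and~\ref{as:graph} hold. Suppose that the nodes know $\mu$ and $l$ and have unlimited memory. There is a one-bit algorithm with common and private coins, which uses no identifiers and does not depend on $N$ or $\ua$, such that almost surely
\[
\limsup_{k\to\infty}\frac{\log\|x(k)-x^*\|}{\tau(k)}\le-\frac{c\,\ua^3}{N^9m\kappa\log(2Nm\kappa)},
\]
where $c>0$ is an absolute constant.
\end{thm}
\textbf{Proof.}
For integers $\hat N\ge2$ and $j\ge1$, keep a copy of the algorithm of Theorem~\ref{thm:private} designed for $\hat N$ nodes and smallest weight $1/j$. In each round the common coins select one copy, with probability proportional to $(\hat Nj)^{-2}$, and a uniformly random color. The bit $1$ stands for this color in this copy, and $0$ for the blank. Only finitely many copies have been used at any time.

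A node regards a copy as active once it has become its leader or has consumed a unit in it. It takes its output from the active copy with the largest $\hat N$ and, among those, the smallest $j$. If no copy is active, it outputs $d_i$.

A copy with $\hat N>N$ never becomes active. Its total of $E$ is $NT<(\hat N-\frac12)T$, and each other total is $12\hat NN<13\hat N^2$. Lemma~\ref{lem:channel} applies to every copy with $\hat N=N$, and the copy with $j=\lceil1/\ua\rceil$ almost surely elects a leader.

Let $j_*\le\lceil1/\ua\rceil$ be the smallest $j$ for which the copy $(N,j)$ ever elects a leader. By Lemma~\ref{lem:channel} this copy becomes active at every node, and from then on it supplies all outputs. Its colors are drawn with probability $p\ge c'\ua^2/N^2$, where $c'>0$ is absolute. The proof of Theorem~\ref{thm:private} with this $p$ gives the bound.\endprf

\section{Example}\label{sec:4}
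A two-node calculation shows why algorithm \eqref{eq:alg} has its form. Let $m=1$, $f_i(x_i)=x_i^2/2$ and $x=(\frac12-\delta,\frac12+\delta)$, with $\delta(0)\ne0$. The nodes are linked in both directions, with weight $1/2$, in an infinite set of rounds. In such a round, a move whose threshold separates the prices replaces $|\delta|$ by $\big||\delta|-g/2\big|$.

Suppose first that the gain follows a prescribed sequence tending to zero. Place the links in rounds whose gains sum to less than $|\delta(0)|$. Then $|\delta(k)|\ge|\delta(0)|/2$ forever, however the bits are chosen. A decreasing schedule cannot replace the random gains.

Next use \eqref{eq:alg} with $\omega=0$ and an irrational $\delta(0)$. Then $\delta(k)$ never vanishes, so the threshold $1/2$, which is used with the gain $g_2=1/2$, always separates the prices. Jumps of size $1/4$ recur almost surely. The random offset cannot be dropped.

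With a uniform offset, the interval $|\delta|\le g_{s+1}/2$ is invariant under all gains up to $g_{s+1}$. Larger gains have no effect there if $\omega+g_s\mathbb Z$ is at distance more than $g_{s+1}/2$ from $1/2$, which has probability $s/(s+1)$. These intervals are the traps \eqref{eq:trap}.

\section{Conclusion}\label{sec:5}
For anonymous broadcasts over infinitely jointly connected balanced digraphs, no deterministic algorithm allocates a resource exactly with a finite alphabet. Under Assumptions~\ref{as:cost} and~\ref{as:graph}, one bit suffices with common coins. Three bits suffice with private coins when the network size and bounds on the weights and curvatures are known.

It remains open whether private coins suffice with one bit, or without knowledge of the network size. Other open questions are a rate for the memoryless algorithm and the case of graphs that react to earlier messages.

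\appendix
\section*{Proof of Lemma \ref{lem:climb}}
Let $\mathcal V$ be the finite set of unit vectors $(e_i-e_j)\otimes e_\nu/\sqrt2$ with $i\ne j$. For $\sigma>0$, a \emph{$\sigma$-path} is a finite polygonal path each of whose segments has a direction $v\in\mathcal V$ with $\nabla f^Tv\le\sigma$ along the segment.

A move with gain at most $g$ can be carried out by successive transfers from nodes with $b_j=1$ to nodes with $b_i=0$, in which every $x_i$ changes monotonically by at most $g$. For each such pair $\lambda_{i\nu}<\lambda_{j\nu}$ before the move, and each price changes by at most $lg$. So a sequence of moves is a $2lg$-path.

It suffices to find constants $A_r$ such that, for all $\sigma$, a $\sigma$-path whose directions span at most $r$ dimensions raises $f$ by at most $A_r\sigma^2$. We use induction, with $A_0=0$.

Since $\mathcal V$ is finite, there is a $\gamma>0$ such that
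\[
\|P_{\operatorname{span}\mathcal B}\,w\|\le\gamma\max_{v\in\mathcal B}|w^Tv|
\]
for all nonempty $\mathcal B\subseteq\mathcal V$ and all $w$. Choose $\zeta>0$ so that $\frac\mu2t^2-\gamma t\le A_{r-1}(1+l)^2$ implies $t\le\zeta$. Put $A'=\gamma\zeta+\frac l2(\zeta+1)^2$, and fix $\Gamma>\max\{A',1+l(\zeta+1)\}$.

Consider a $\sigma$-path from $x$ to $x'$ whose directions span a space $S$ of dimension $r$. Put
\[
F=f(x)+\gamma^2\Gamma^{2r}\sigma^2/\mu .
\]
We may assume $f(x')>F$. Let $y$ be the last point of the path with $f(y)=F$. For $0\le j\le r$, let $S_j$ be the span of those $v\in\m\mathcal V\cap S$ with $|\nabla f(y)^Tv|\le\Gamma^j\sigma$.

If $S_r=S$, then \eqref{eq:convex} on $x+S$ gives $F-f(x)\le\gamma^2\Gamma^{2r}\sigma^2/(2\mu)$, which is false. So $S_0\subseteq\dots\subseteq S_r$ are proper subspaces of $S$, and $S_j=S_{j+1}$ for some $j<r$. With $\varrho=\Gamma^j\sigma$ we obtain
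\begin{equation}\label{eq:gap}
\begin{gathered}
\|P_{S_j}\nabla f(y)\|\le\gamma\varrho,\\
|\nabla f(y)^Tv|>\Gamma\varrho\quad\text{for }v\in(\mathcal V\cap S)\setminus S_j .
\end{gathered}
\end{equation}

Write a point of the path after $y$ as $y+z+w$. Here $z$ is the displacement along directions in $S_j$, and $w$ is the displacement along the other directions. Let $\ell$ be the length traveled along the latter, so that $\|w\|\le\ell$.

As long as $\ell\le\varrho$, the points $y+z$ trace a $(1+l)\varrho$-path with directions in $S_j$. The induction hypothesis, strong convexity and \eqref{eq:gap} give
\[
\tfrac\mu2\|z\|^2-\gamma\varrho\|z\|\le f(y+z)-F\le A_{r-1}(1+l)^2\varrho^2 .
\]
Thus $\|z\|\le\zeta\varrho$. Every direction $v\notin S_j$ used so far therefore has
\[
\nabla f(y)^Tv\le\sigma+l(\zeta+1)\varrho<\Gamma\varrho,
\]
and so $\nabla f(y)^Tv<-\Gamma\varrho$ by \eqref{eq:gap}. Smoothness now gives
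\begin{equation}\label{eq:climb}
f(y+z+w)\le F+A'\varrho^2-\Gamma\varrho\,\ell .
\end{equation}
At $\ell=\varrho$ the right side is less than $F$, whereas $f\ge F$ after $y$. Hence $\ell$ never reaches $\varrho$, and \eqref{eq:climb} holds at $x'$. We may take $A_r=\max\{A_{r-1},(\gamma^2/\mu+A')\Gamma^{2r}\}$.

\section*{Proof of Lemma \ref{lem:visit}}
Call a constant \emph{structural} if it depends only on $N,m,\mu,l,\ua$. A \emph{window} is a deterministic interval of rounds. Its \emph{rank} is $N$ minus the number of components of its union graph. By (b), the sum of the $x_i$ over each component is constant during the window. We write $x$ and $x'$ for the states at the beginning and the end of the window under discussion.

We prove the following by induction on $r$. There are structural $c_r,B_r>0$, and a $p_r>0$ independent of the window and of the past, such that for every window of rank at most $r$,
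\begin{equation}\label{eq:window}
f(x')\le f(x)-c_rg\|x'-x\|+B_rg^2
\end{equation}
holds with conditional probability at least $p_r$. For $r=0$ nothing moves. Assume the claim for $r-1$, and fix a window of rank $r$. Let $\bar x$ minimize $f$ subject to its component sums, and put $\Delta(\cdot)=f(\cdot)-f(\bar x)$.

\emph{Step 1: one block.} A \emph{block} is a subwindow of rank $r$ whose rank drops when its last round is removed. It has the same components as the whole window. Mark the rounds at which the rank, accumulated from the beginning of the block, increases. There are at most $r$ marked rounds, the last round is one of them, and their edges connect every component. The at most $r$ intervals of unmarked rounds have rank less than $r$.

In a marked round, let $D$ be the largest value of $|\lambda_{i\nu}-\lambda_{j\nu}|$ over all $\nu$ and all $i,j$ with $a_{ij}>0$. Fix a maximizing triple by a deterministic rule. If $D\le g$, select the null move, which is given by a threshold above all prices. Otherwise select a $\theta\in\omega+g\mathbb Z$ with $b_i\ne b_j$ and $|\theta-\lambda_{j\nu}|\le g$. Then $|u_i|\ge\ua$ and $|\lambda_{i\nu}-\theta|\ge D-g$. By \eqref{eq:ifp}, in both cases the selected move changes $f$ by at most
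\[
-\ua gD+(1+lN/2)g^2 .
\]
Its displacement has norm at most $\sqrt Ng$.

Call the block \emph{good} if the selected move occurs in every marked round and \eqref{eq:window} for rank $r-1$ holds on every unmarked interval. By (c) and successive conditioning, this has conditional probability at least $(pp_{r-1})^r$.

For a good block, let $Q$ be the sum of the values $D$ and of the norms of the displacements over the marked rounds and the unmarked intervals. Adding the above inequalities gives
\[
f(x')\le f(x)-c'gQ+C'g^2
\]
with structural $c',C'>0$. Clearly $\|x'-x\|\le Q$. The state in each marked round is also within $Q$ of $x$. So at $x$, the prices at the two ends of any edge of a marked round differ in norm by at most $(\sqrt m+2l)Q$. These edges connect the components, and the projection in \eqref{eq:convex} subtracts the mean price of each component. Hence $\sqrt{\Delta(x)}$ is at most a structural multiple of $Q$. For a good block we conclude that
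\begin{equation}\label{eq:block}
\Delta(x')\le\Delta(x)-cg\big(\|x'-x\|+\sqrt{\Delta(x)}\big)+Cg^2
\end{equation}
with structural $c,C>0$.

\emph{Step 2: consecutive good blocks.} Put $H=(2C/c)^2+C$. If a good block starts with $\sqrt{\Delta(x)}\ge2Cg/c$, then
\begin{equation}\label{eq:drop}
\Delta(x')\le\Delta(x)-cg\|x'-x\|-Cg^2 .
\end{equation}
Otherwise \eqref{eq:block} gives $\Delta(x')\le Hg^2$. Good blocks therefore preserve the inequality $\Delta\le Hg^2$. By (a), $\Delta\le f-f(x^*)$ is uniformly bounded. So there is an integer $M_r$, independent of the window and of the state, such that $M_r$ consecutive good blocks end with $\Delta\le Hg^2$.

\emph{Step 3: the whole window.} Cut the window, from its beginning, into blocks and a tail of rank less than $r$. Require that the last $M_r$ blocks be good, or all blocks if there are fewer, and that \eqref{eq:window} for rank $r-1$ hold on the tail. This has conditional probability at least
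\[
p_r=(pp_{r-1})^{rM_r}p_{r-1}.
\]
Let $x$ be the initial state of the window and $y$ the state after the last block.

If $\Delta(y)\le Hg^2$, then $\|y-\bar x\|\le\sqrt{2H/\mu}\,g$. Whatever happened in the earlier blocks,
\begin{align*}
f(x)-f(y)&\ge\tfrac\mu2\|x-\bar x\|^2-Hg^2\\
&\ge g\|x-y\|-\Big(\tfrac1{2\mu}+\sqrt{2H/\mu}+H\Big)g^2 .
\end{align*}
If $\Delta(y)>Hg^2$, then by Step 2 there are fewer than $M_r$ blocks and all of them satisfy \eqref{eq:drop}. Summation gives $f(x)-f(y)\ge cg\|x-y\|$.

In either case, adding the inequality for the tail proves \eqref{eq:window} with structural constants. We take $c_r\le c_{r-1}$ and $B_r\ge B_{r-1}$ to cover smaller ranks. This completes the induction.

For $r=N-1$, every epoch is a block and $\bar x=x^*$. Each successive group of $M_{N-1}$ epochs consists of good blocks with conditional probability bounded away from zero. Almost surely some group does, and at its end $\|x(k)-x^*\|\le\sqrt{2H/\mu}\,g$.

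\section*{Proof of Lemma \ref{lem:drain}}
Put $\varepsilon=p/K$ and $z_i=\mathbb E\,r_i$. Put $y_i=\mathbb E(r_i-1)^+$ for $i\notin W$, and $y_i=0$ for $i\in W$. Then $z_i-1\le y_i\le z_i$ outside $W$. Because the graphs do not depend on the coins,
\[
z(k+1)=z(k)-\varepsilon L(k)y(k).
\]
By balance, the change of $z(A)$ in round $k$ is
\begin{equation}\label{eq:cut}
\varepsilon\sum_{i\in A,\,j\notin A}\big(a_{ij}(k)y_j(k)-a_{ji}(k)y_i(k)\big).
\end{equation}
Its absolute value is at most $\varepsilon\sum_iy_i\le1$. The two families of weights in \eqref{eq:cut} have the same total, which we denote by $w_k(A)$.

Let $h_n=6(N+1-n)$. For sets $A$ disjoint from $W$, including the empty set, define at each time
\[
\psi_A=z(A)-\sum_{n=1}^{|A|}h_n,\qquad\Psi=\max_A\psi_A\ge0 .
\]
We claim that if $\Psi(k)\le B$, $A\ne\emptyset$ and $\psi_A(k+1)\ge B-1$, then
\begin{equation}\label{eq:leak}
\psi_A(k+1)\le\psi_A(k)-\varepsilon w_k(A).
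\end{equation}
Indeed, $\psi_A(k)\ge B-2$. Comparing $A$ at time $k$ with $A\setminus\{i\}$ gives $z_i\ge h_{|A|}-2$, and so $y_i\ge h_{|A|}-3$ for $i\in A$. Comparing it with $A\cup\{j\}$ gives
\[
y_j\le z_j\le h_{|A|+1}+2=h_{|A|}-4\qquad(j\notin A\cup W).
\]
For $j\in W$ we also have $y_j=0\le h_{|A|}-4$. Now \eqref{eq:leak} follows from \eqref{eq:cut}.

Taking $B=\Psi(k)$ shows that $\Psi$ is nonincreasing. Next let $B$ be its value at the beginning of an epoch, and let $A\ne\emptyset$ satisfy $\psi_A\ge B-1$ at the end. Working backward in time, \eqref{eq:leak} holds in every round of the epoch. In some round $w_k(A)\ge\ua$, since $A$ is a nonempty proper set. Hence $\psi_A\le B-\varepsilon\ua$ at the end. All other nonempty sets satisfy this bound too, since $\varepsilon\ua\le1$.

An epoch thus reduces $\Psi$ from $B$ to at most $(B-\varepsilon\ua)^+$. Initially $\Psi\le K$, so $\Psi=0$ after $M$ epochs. Taking $A$ to be the complement of $W$ gives $z(A)\le3N(N+1)\le6N^2$.

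\begin{thebibliography}{22}

\bibitem{ho}
Y.~C. Ho, L.~Servi, and R.~Suri, ``A class of center-free resource allocation algorithms,'' \emph{Large Scale Systems}, vol.~1, pp. 51--62, 1980.

\bibitem{lakshmanan}
H.~Lakshmanan and D.~P. de~Farias, ``Decentralized resource allocation in dynamic networks of agents,'' \emph{SIAM J. Optim.}, vol.~19, no.~2, pp. 911--940, 2008.

\bibitem{moreau}
L.~Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~2, pp. 169--182, 2005.

\bibitem{hendrickx}
J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, pp. 214--218, 2013.

\bibitem{wu}
X.~Wu and J.~Lu, ``Fenchel dual gradient methods for distributed convex optimization over time-varying networks,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~11, pp. 4629--4636, 2019.

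\bibitem{su}
L.~Su, M.~Li, V.~Gupta, and G.~Chesi, ``Distributed resource allocation over time-varying balanced digraphs with discrete-time communication,'' arXiv:1907.13003, 2019.

\bibitem{lch}
M.~Li, G.~Chesi, and Y.~Hong, ``Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs,'' arXiv:1905.03468, 2019.

\bibitem{kashyap}
A.~Kashyap, T.~Ba\c{s}ar, and R.~Srikant, ``Quantized consensus,'' \emph{Automatica}, vol.~43, no.~7, pp. 1192--1203, 2007.

\bibitem{nedic}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~11, pp. 2506--2517, 2009.

\bibitem{kar}
S.~Kar and J.~M.~F. Moura, ``Distributed consensus algorithms in sensor networks: Quantized data and random link failures,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~3, pp. 1383--1400, 2010.

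\bibitem{lfxz}
T.~Li, M.~Fu, L.~Xie, and J.-F. Zhang, ``Distributed consensus with limited communication data rate,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~2, pp. 279--292, 2011.

\bibitem{lixie}
T.~Li and L.~Xie, ``Distributed consensus over digital networks with limited bandwidth and time-varying topologies,'' \emph{Automatica}, vol.~47, no.~9, pp. 2006--2015, 2011.

\bibitem{yihong}
P.~Yi and Y.~Hong, ``Quantized subgradient algorithm and data-rate analysis for distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, no.~4, pp. 380--392, 2014.

\bibitem{doost}
M.~Doostmohammadian and S.~Pequito, ``Low-bit distributed constrained optimization with application to optimal scheduling and allocation,'' arXiv:2610.24431, 2026.

\bibitem{blanc}
T.~Blanc, G.~A. Di~Luna, and G.~Viglietta, ``Computing in anonymous dynamic networks with one-bit communications,'' arXiv:2607.08358, 2026.

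\bibitem{onebit}
``From one bit to logarithmic messages: Efficient computation in anonymous dynamic networks,'' arXiv:2612.40541.

\bibitem{amir}
T.~Amir, J.~Aspnes, D.~Doty, M.~Eftekhari, and E.~Severson, ``Message complexity of population protocols,'' in \emph{Proc. 34th Int. Symp. Distributed Computing}, 2020.

\bibitem{slide}
Y.~Afek, B.~Awerbuch, E.~Gafni, Y.~Mansour, A.~Ros\'en, and N.~Shavit, ``Slide: The key to polynomial end-to-end communication,'' \emph{J. Algorithms}, vol.~22, no.~1, pp. 158--186, 1997.

\bibitem{angluin}
D.~Angluin, ``Local and global properties in networks of processors,'' in \emph{Proc. 12th ACM Symp. Theory of Computing}, 1980, pp. 82--93.

\bibitem{itai}
A.~Itai and M.~Rodeh, ``Symmetry breaking in distributed networks,'' \emph{Inf. Comput.}, vol.~88, no.~1, pp. 60--87, 1990.

\bibitem{meshulam}
R.~Meshulam, ``On products of projections,'' \emph{Discrete Math.}, vol. 154, pp. 307--310, 1996.

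\bibitem{akk}
E.~Anshelevich, D.~Kempe, and J.~Kleinberg, ``Stability of load balancing algorithms in dynamic adversarial systems,'' \emph{SIAM J. Comput.}, vol.~37, no.~5, pp. 1656--1673, 2008.

\end{thebibliography}

\end{document}
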